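# Exact Error Exponents in the Rare-Events Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly the probability of error can decay in testing, classification, and probability estimation for unknown i.i.d. sources on a large alphabet. If every symbol has small probability, then the minimax testing exponent is, to first order, the value of a single-letter convex program. This holds however the alphabet size $k$ compares with the string length $n$, and the exponent is attained by a linear function of the numbers of symbols seen once, twice, and so on. For the rare-events sources of Wagner, Viswanath, and Kulkarni, we obtain the reliability functions of universal classification and of sequence-probability estimation, together with the large deviation principle that those authors asked for. For $n\ll k\ll n^{3/2}$, we solve the classification program in closed form. For distributions at total variation distance $\epsilon$ with probabilities $O(1/n)$, the exponent is $2e\epsilon^4n^3/((1-\epsilon)k^2)$, and a majority vote among the symbols that occur exactly twice attains it.

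## I. Introduction

When the alphabet is fixed, information theory says much more about a testing problem than that it can be solved. The theorems of Chernoff, Sanov, Hoeffding, and Gutman give the exact exponential rate at which the probability of error can be driven to zero [3], [4]. The method of types delivers these results because there are only polynomially many empirical distributions. Once the alphabet is as large as the string, there are exponentially many, and the argument fails.

### A. Classifying Documents

Suppose that a document $\mathbf Z$ must be attributed to one of two authors, who have supplied documents $\mathbf X$ and $\mathbf Y$. Each document consists of $n$ words drawn i.i.d. from a vocabulary of size $k$. The authors' distributions $p$ and $q$ are unknown, but they are at least $\epsilon$ apart in total variation. How small can the probability of error be, and which classifier achieves it?

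Wagner, Viswanath, and Kulkarni [1] argued that natural language calls for the *rare-events regime*, in which $k$ is proportional to $n$ and every word has probability of order $1/n$. They constructed a consistent classifier and a consistent estimator for the probability of the observed string. They left reliability open. They noted that their classifier need not have the best error exponent [2], and they asked for the large deviations of the entire count-of-counts vector of a non-uniform source [1, Sec. III].

Later work found the order of magnitude of the classification exponent. For fixed $\epsilon$ and $k\gg n$, it is $n^2/k$ when all probabilities are comparable [5], [6], and $n^3/k^2$ in general [7], [8]. Results of this kind cannot distinguish the best classifier from one that needs ten times as much text.

### B. Contributions of this Paper

We assign a type to the population of *symbols*, recording each symbol's probability together with its count. Hypotheses such as "$p$ and $q$ are far apart" are not convex in $(p,q)$, but they are convex in this type. We show that when every symbol is rare, passing to the convex relaxation loses nothing to first order. The results are as follows.

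- For a class of problems that includes classification, uniformity testing, and closeness testing, the minimax exponent is the value of a convex program, for any relation between $k$ and $n$. A linear statistic attains it. This is the main result (Theorem 2).
- For rare-events sources, we find the best exponent for estimating the sequence probability, entropy, relative entropy, and Good-Turing total probabilities. Linear estimators attain it (Theorem 3).
- We find the classification exponent when $k$ is proportional to $n$ (Theorem 4), and the constants in front of $n^2/k$ (Theorem 5) and $n^3/k^2$ (Theorem 6).
- We prove the large deviation principle requested in [1] (Theorem 1).

These results have limits. The converse in Theorem 2 slightly relaxes the separation between the hypotheses, although this slack is removed in Theorems 4–6. When $k$ is proportional to $n$, we do not solve the program in closed form. Apart from the vote in Theorem 6, the optimal coefficients come from a separating hyperplane and depend on the parameters of the problem.

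### C. Connections to the Literature

The closest exact results concern uniformity testing. Huang and Meyn [9] found the exponent for $n=o(k)$, and Gupta and Price [10] found sharp constants for small separations. The dependence on the error probability for closeness testing [11] and classification [6], [8] has been studied up to constant factors. We know of no earlier exact minimax exponent for large-alphabet classification. The competitive theory of Acharya et al. [12] addresses a different question, namely the comparison with a classifier that knows the distributions up to relabeling.

Linear statistics of the count-of-counts vector have long been studied under the name of decomposable statistics [13]. Valiant and Valiant [14] and Polyanskiy and Wu [15] used duality to show that they are nearly optimal estimators in terms of sample size and risk. Theorems 2 and 3 are counterparts for exact exponents. Our use of separating hyperplanes follows the theory of convex hypotheses [16] and of affine recovery [17].

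Large deviations for *uniform* occupancy problems were obtained in [18], [19]. Charikar, Shiragur, and Sidford [20] approximate the probability of a count-of-counts vector, within a subexponential factor, by a convex program. Their program is a close relative of our rate function, and Theorem 1 is the least novel of our results. Approximations of that accuracy do not suffice for Theorem 2, in which the exponent may grow arbitrarily slowly.

Our upper estimate adapts Csiszár's inequality for convex sets [21]. Our lower estimate uses a change of measure in the manner of [22]. Hiding a difference among light symbols behind common heavier ones is an idea of Batu et al. [23]. The vote in Theorem 6 is a squared-distance statistic, like those of [5], [6], restricted to the symbols seen twice.

### D. Outline

Section II introduces the model and two basic estimates. Section III gives the large deviation principle. Sections IV and V treat optimal tests and estimators, and Section VI treats classification. Proofs for Sections II through VI appear in Appendices A through E, unless they are short. Logarithms are natural.

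## II. The Model and Its Types

We observe $d$ independent strings of length $n$ over an alphabet of size $k$. The $i$th string is i.i.d. with distribution $p_i$, and the *source* $\mathbf p=(p_1,\dots,p_d)$ satisfies

$$\frac{\check c}{k}\le p_i(a)\le\frac{\hat c}{k},\qquad 0\le\check c<1<\hat c\le k. \tag{1}$$

The bounds may vary with $n$. Fixed positive bounds with $k=\beta n$ give the rare-events regime. The choice $\check c=0$, $\hat c=k$ leaves the source *unrestricted*.

The *intensity* of a symbol $a$ is $x_a=(np_1(a),\dots,np_d(a))$, which lies in $\Theta=[\check cn/k,\hat cn/k]^d$. Its *count* $N_a\in\mathbb N^d$ lists its numbers of occurrences in the $d$ strings. We write $|x|$ and $|j|$ for sums of coordinates and $\mathbf 1$ for the all-ones vector. We write $\pi_x$ for the law of independent Poisson variables with mean vector $x$, and $\mathbb E_x$ for expectation under it.

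**Definition 1.** The *profile* is $\varphi(j)=\#\{a:N_a=j\}$. A statistic is *linear* if it has the form $\sum_jh(j)\varphi(j)$, and a test is linear if it compares such a statistic with a threshold. The *joint type* is $L=\sum_a\delta_{(x_a,N_a)}$.

The profile is observed, but the joint type is not. We next allow fractional numbers of symbols.

**Definition 2.** A *fractional type* is a measure $\mu$ on $\Theta\times\mathbb N^d$ of mass $k$ with $\int x\,d\mu=\int j\,d\mu=n\mathbf 1$. Its marginals are its *intensity marginal* $G$ and its *count marginal* $\nu$. Its *cost* is the relative entropy

$$I(\mu)=\int\ell\,d\mu,\qquad \ell(x,j)=\log\frac{\mu(j\mid x)}{\pi_x(j)}.$$

The same formula defines $I$ for any finite measure. It is convex, weakly lower semicontinuous, and homogeneous of degree one. If $\psi$ is nonnegative or $\mu$-integrable, the Donsker-Varadhan inequality gives

$$\int\psi\,d\mu\le I(\mu)+\int\log\mathbb E_xe^{\psi}\,dG\le I(\mu)+\int(\mathbb E_xe^{\psi}-1)\,dG. \tag{2}$$

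### A. Two Basic Estimates

The first estimate bounds the probability of an event by the cost of a single fractional type.

**Proposition 1.** *Let $\mathcal A$ be an event of positive probability that is determined by the counts, and let $\mu=\mathbb E[L\mid\mathcal A]$. Then*

$$\Pr(\mathcal A)\le(e\sqrt n)^d\,e^{-I(\mu)}. \tag{3}$$

*For each $\eta>0$ there are $\rho>0$ and $C<\infty$, depending only on $\eta$ and $d$, such that if $\hat c/k\le\rho$, then*

$$\Pr(\mathcal A)\le Ce^{-(1-\eta)I(\mu)}. \tag{4}$$

The second estimate turns fractional types into actual sources. Let $\mu_0$ and $\mu_1$ have finite cost, log-densities $\ell_0$ and $\ell_1$, and the same count marginal $\nu$. Call $k'<k$ of the symbols *active* and the others *passive*. Independently for each active symbol $a$, draw $j_a$ from $\nu/k$, and then draw $x_a^h$ from $\mu_h(\cdot\mid j_a)$ for $h=0,1$. Put

$$r=n\mathbf 1-\sum_aj_a,\qquad w^h=n\mathbf 1-\sum_ax_a^h.$$

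When $w^h$ is positive, dividing it equally among the passive symbols defines a source $\mathbf p^h$.

**Proposition 2.** *Let $\mathcal G$ be an event on which $r\ge0$ and, for $h=0,1$, $w^h>0$ and*

$$\sum_a\ell_h(x_a^h,j_a)+\sum_{i=1}^d\frac{(r_i-w_i^h)^2}{w_i^h}\le K. \tag{5}$$

*Suppose that on $\mathcal G$ both sources are legitimate instances of a decision problem, and that no answer is correct for both when the active counts are $(j_a)$. Then every procedure has worst-case error probability at least $\frac12\Pr(\mathcal G)e^{-K}$.*

## III. Large Deviations

Take $d=1$. A rare-events source in the sense of [1] is a sequence of sources whose intensities lie in a fixed compact interval $\Theta_0\subset(0,\infty)$ and for which $\frac1n\sum_a\delta_{x_a}$ converges weakly to a measure $G$. The limiting shadow of [1] is $x\,G(dx)$.

Let $\mathcal M$ be the set of finite measures on $\Theta_0\times\mathbb N$ with $\int x\,d\mu=\int j\,d\mu=1$, equipped with the weak topology.

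**Theorem 1.** *For any rare-events source, $L/n$ satisfies the large deviation principle in $\mathcal M$ at speed $n$. The rate function is good, and it equals $I(\mu)$ if $\mu$ has intensity marginal $G$ and $\infty$ otherwise.*

*In particular, the entire Good-Turing vector $(j\varphi(j)/n)_{j\ge1}$ satisfies the large deviation principle in the space of probability vectors with the $L^1$ metric, with rate function*

$$\phi\mapsto\inf\Big\{\int D(W_x\|\pi_x)\,dG(x):\ j\int W_x(j)\,dG(x)=\phi_j\text{ for all }j\ge1\Big\},$$

*where $W$ ranges over channels from $\Theta_0$ to $\mathbb N$.*

## IV. Optimal Tests

**Definition 3.** A *hypothesis* $H=(V,g,J)$ consists of an affine subspace $V\subseteq\mathbb R^d$ containing $\frac nk\mathbf 1$, a continuous function with $0\le g(x)\le\|x-\frac nk\mathbf 1\|_1$, and a closed interval $J\subseteq[0,\infty)$. A fractional type *conforms* to $H$ if its intensities lie in $V$ and $\frac1n\int g\,d\mu\in J$. A source conforms to $H$ if it satisfies (1) and its joint type conforms.

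**Example 1.** The hypothesis that $p_1$ is uniform has $d=1$ and $V=\{n/k\}$. The hypothesis $p_1=p_2$ has $V=\{x_1=x_2\}$. Taking $g=|x_1-x_2|/2$ constrains the total variation distance between $p_1$ and $p_2$ from above or below. The squared Hellinger distance can be constrained in the same way.

Given two hypotheses, let

$$P_e(H_0,H_1)=\inf_{\text{tests}}\ \max_{h=0,1}\ \sup_{\mathbf p\text{ conforming to }H_h}\Pr(\text{the test does not answer }h).$$

The tests may be randomized and may depend on the symbols' labels. Define the convex program

$$E=\inf\big\{\max(I(\mu_0),I(\mu_1)):\ \mu_h\text{ conforms to }H_h,\ \nu_0=\nu_1\big\}. \tag{6}$$

Thus $E$ is the cost of the cheapest fractional profile that both hypotheses can explain.

**Theorem 2.** *For each $d$ and $\eta\in(0,1/2)$ there are $\rho>0$ and $C<\infty$ with the following property. Let $n$, $k$, $H_0$, and $H_1$ be arbitrary, and suppose that $\check c\le1-\eta$ and $1+\eta\le\hat c\le\rho k$.*

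(a) *Some linear test has worst-case error probability at most $Ce^{-(1-\eta)E}$.*

(b) *Form $H_h'$ from $H_h$ by adding to $J$ all points within $\eta\gamma+C\sqrt{\hat c/k}$ of some $\gamma\in J$. Then*
$$P_e(H_0',H_1')\ge C^{-1}e^{-(1+\eta)E}.$$

*For any bounds in (1), including those of unrestricted sources, some linear test has worst-case error probability at most $(e\sqrt n)^de^{-E}$.*

The constants do not depend on $n$ or $k$, so the theorem identifies the exponent however slowly $E$ grows. Part (b) is proved in Appendix C.

*Proof of the upper bounds:* Fix $E'<E$. Consider the fractional types that conform to $H_h$, have counts in $\{0,\dots,n\}^d$, and cost at most $E'$. Their count marginals form a compact convex set $\mathcal K_h$ in a finite-dimensional space. By (6), $\mathcal K_0$ and $\mathcal K_1$ are disjoint, so a hyperplane strictly separates them. The test reports the side on which $\varphi$ lies. If some $\mathcal K_h$ is empty, the test always answers $1-h$.

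Let $\mathcal A$ be the error event for a source conforming to $H_h$, and suppose that it has positive probability. Then $\mathbb E[L\mid\mathcal A]$ conforms to $H_h$. Its count marginal lies on the wrong side of the hyperplane, and hence outside $\mathcal K_h$. Its cost therefore exceeds $E'$, and Proposition 1 applies. There are finitely many deterministic tests, so one of them serves for a sequence $E'\uparrow E$. □

## V. Optimal Estimators

Let $k=\beta n$, and fix $0<\check c<1<\hat c$, so that $\Theta$ does not depend on $n$. We wish to estimate

$$F=\frac1n\sum_af(x_a,N_a),$$

where $f$ is continuous and $|f(x,j)|=O(1+|j|)$ uniformly on $\Theta$.

**Example 2.** The choice $f=j\log x$ gives the normalized sequence probability $\frac1n\log p(\mathbf X)+\log n$. The choice $f=-x\log x$ gives $H(p)-\log n$, and $f=x\,1(j=m)$ gives the total probability of the symbols seen $m$ times. For two strings, $f=j_2\log x_1$ gives the normalized probability of one string under the other's distribution, and $f=x_2\log(x_2/x_1)$ gives the relative entropy.

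Define

$$R_f(\epsilon)=\frac1n\inf\Big\{\max(I(\mu_0),I(\mu_1)):\ \nu_0=\nu_1,\ \int f\,d\mu_0-\int f\,d\mu_1\ge2\epsilon n\Big\}.$$

By homogeneity this does not depend on $n$. It is convex in $\epsilon$.

**Theorem 3.** *If $\epsilon>0$ and $R_f$ is finite in a neighborhood of $\epsilon$, then*

$$\lim_{n\to\infty}-\frac1n\log\ \inf_T\ \sup_{\mathbf p}\ \Pr(|T-F|>\epsilon)=R_f(\epsilon)>0,$$

*where the infimum is over all estimators. Linear estimators attain the limit.*

The Good-Turing total probability estimator and the sequence-probability estimator of [1] are both linear. Theorem 3 shows that this form, with suitable coefficients, gives the best possible reliability.

## VI. Universal Classification

We return to the problem of Section I-A. Here $d=3$, and the strings are $\mathbf X$, $\mathbf Y$, and $\mathbf Z$. Hypothesis $H_0$ has $V=\{x_3=x_1\}$ and $H_1$ has $V=\{x_3=x_2\}$. Both have $g=|x_1-x_2|/2$ and $J=[\epsilon,\infty)$. Write $P_e(\epsilon)$ and $E(\epsilon)$ for the minimax error and the value of (6).

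For fixed small $\eta$, if $\sqrt{\hat c/k}=o(\epsilon)$, then Theorem 2 gives

$$(1-\eta)E(\epsilon)-O(1)\le-\log P_e(\epsilon)\le(1+\eta)E((1+2\eta)\epsilon)+O(1). \tag{7}$$

Let $j^\top=(j_2,j_1,j_3)$, and call $\nu$ *symmetric* if $\nu(j)=\nu(j^\top)$ for all $j$.

**Lemma 1.** *$E(\epsilon)$ is the infimum of $I(\mu)$ over all $\mu$ that conform to $H_0$ and have a symmetric count marginal.*

*Proof:* Exchanging the first two coordinates of $x$ and of $j$ exchanges the hypotheses and preserves cost. A type as in the statement and its mirror image are therefore feasible in (6). Conversely, given a feasible pair, average $\mu_0$ with the mirror image of $\mu_1$ and use convexity. □

### A. Alphabets of Linear Size

Call a pair of random variables $(\xi,\zeta)$ *admissible* if both take values in $[\check c,\hat c]$ and have mean one. Let $\epsilon_{\max}$ be the largest value of $\frac12\mathbb E|\xi-\zeta|$ over admissible pairs.

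**Theorem 4.** *Let $k=\beta n$, fix $\check c$ and $\hat c$, and let $0<\epsilon<\epsilon_{\max}$. Then $R(\epsilon)=E(\epsilon)/n$ does not depend on $n$, and*

$$\lim_{n\to\infty}-\frac1n\log P_e(\epsilon)=R(\epsilon)\in(0,\infty).$$

*For unrestricted sources and $0<\epsilon<1$, the limit also exists and is positive. It equals the infimum of $R(\epsilon)$ over $\hat c$, with $\check c=0$.*

Thus sources with probabilities $O(1/n)$ are least favorable among all sources on $\beta n$ symbols.

### B. Larger Alphabets with Comparable Probabilities

The next result gives the constant for the regime studied in [5], [6].

**Theorem 5.** *Fix $\check c$, $\hat c$, and $0<\epsilon<\epsilon_{\max}$. If $k/n\to\infty$ and $n^2/k\to\infty$, then $-\log P_e(\epsilon)\sim\Gamma(\epsilon)\,n^2/k$, where*

$$\Gamma(\epsilon)=\min\Big\{\big(\sqrt{\mathbb E\xi^2}-\sqrt{\mathbb E\xi\zeta}\big)^2+\tfrac12\big(\sqrt{\mathbb E\xi^2}-\sqrt{\mathbb E\zeta^2}\big)^2\Big\}>0$$

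*and the minimum is over admissible pairs with $\mathbb E|\xi-\zeta|\ge2\epsilon$.*

### C. A Closed-Form Exponent

**Definition 4.** The *vote* considers only the symbols that occur exactly twice in the three strings combined. Such a symbol votes for $p$ if it occurs in both $\mathbf X$ and $\mathbf Z$, or twice in $\mathbf Y$. It votes for $q$ if it occurs in both $\mathbf Y$ and $\mathbf Z$, or twice in $\mathbf X$. Otherwise it abstains. The majority wins, with ties broken arbitrarily.

**Theorem 6.** *Suppose that $k/n\to\infty$, that $\epsilon=\epsilon_n$ is bounded away from one, and that*

$$E^*=\frac{2e\,\epsilon^4\,n^3}{(1-\epsilon)\,k^2}\to\infty.$$

(a) *If the only restriction is $p(a),q(a)\le b/n$ for a fixed $b\ge1/3$, then $-\log P_e(\epsilon)\sim E^*$, and the vote attains this exponent.*

(b) *If the sources are unrestricted and $E^*/\log n\to\infty$, then again $-\log P_e(\epsilon)\sim E^*$.*

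The vote requires no knowledge of $k$, $\epsilon$, or $b$. The factor $e$ arises because the least favorable authors share words of probability $1/(3n)$. Each such word appears once on average in the three documents, which maximizes the number of uninformative votes.

## Appendix A: The Basic Estimates

**Lemma 2.** *Divide the alphabet into active and passive symbols, and let $w$ be the total passive intensity. If $r=n\mathbf 1-\sum_aj_a\ge0$, then the active counts equal $(j_a)$ with probability $\Lambda\prod_a\pi_{x_a}(j_a)$, where*

$$\exp\Big(-\sum_i\frac{(r_i-w_i)^2}{w_i}\Big)\le\Lambda\le\prod_ie\sqrt{\frac n{\max(1,w_i)}}.$$

*The lower bound assumes that $w>0$.*

*Proof:* The multinomial formula gives $\Lambda=\prod_i\pi_{w_i}(r_i)/\pi_n(n)$. The upper bound follows from $\pi_n(n)\ge1/(e\sqrt n)$ and the standard estimate $\pi_w(r)\le\min(1,w^{-1/2})$.

For the lower bound, consider one coordinate. We have $\pi_w(r)=\pi_r(r)\exp(-r\log(r/w)+r-w)$. The sequence $\pi_r(r)$ is decreasing and $r\le n$. Finally, $r\log(r/w)-r+w\le(r-w)^2/w$. □

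*Proof of Proposition 1:* Let $P$ be the law of the counts and $Q$ their law given $\mathcal A$, so that $-\log\Pr(\mathcal A)=D(Q\|P)$. Let $\bar\Lambda$ be the upper bound in Lemma 2 for an active set $S$. Restricting to $S$, and using the superadditivity of relative entropy with respect to a product measure, gives

$$-\log\Pr(\mathcal A)\ge\sum_{a\in S}D(Q_a\|\pi_{x_a})-\log\bar\Lambda. \tag{8}$$

Since $\mu=\sum_a\delta_{x_a}\otimes Q_a$, convexity shows that the sum over all symbols is at least $I(\mu)$. Taking $S$ to be the whole alphabet proves (3).

For (4), let $m=\lceil1/\eta\rceil$ and assign the symbols independently and uniformly to $m$ groups. The $p_i$-mass of a group has mean $1/m$ and variance at most $\rho/m$. If $4dm^2\rho<1$, Chebyshev's inequality yields an assignment in which every group has mass at least $1/(2m)$ under every $p_i$. Apply (8) with each group in turn as the passive set, so that $\bar\Lambda\le(e\sqrt{2m})^d$, and average the $m$ inequalities. □

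*Proof of Proposition 2:* Given the active counts $\mathbf j$, each string is a uniformly random arrangement of its active occurrences and of $r_i$ independent uniform passive symbols. This conditional law is the same for all the sources in the construction.

Let $t_h(\mathbf x^h,\mathbf j)$ be the conditional error probability under $\mathbf p^h$, or zero if that source is undefined or not legitimate. Then $t_0+t_1\ge1$ on $\mathcal G$. The worst-case error probability is at least its average over active intensities drawn i.i.d. from $G_h/k$. By Lemma 2 and a change of measure to $\mu_h/k$, this average is at least

$$\mathbb E\big[1_{\mathcal G}\,t_h\,\Lambda\,e^{-\sum_a\ell_h(x_a^h,j_a)}\big]\ge e^{-K}\,\mathbb E[1_{\mathcal G}\,t_h].$$

Add the bounds for $h=0$ and $h=1$. □

## Appendix B: Large Deviations

For measures with bounded mass and bounded intensities, (2) with $\psi=\frac12|j|\log|j|$ gives

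$$\int|j|\log|j|\,d\mu\le2I(\mu)+O(1). \tag{9}$$

*Proof of Theorem 1:* It suffices to prove exponential tightness and matching bounds for small balls [4, Lemma 1.2.18 and Theorem 4.1.11]. We use the bounded-Lipschitz metric, whose balls are convex.

The set $\{\int j\log j\,d\mu\le K\}$ is compact in $\mathcal M$, because $j$ is uniformly integrable on it. Its complement is convex. By (3) and (9), the complement has probability at most $e^{-nK/2+O(n)}$, with a constant independent of $K$. This is exponential tightness.

For a ball $U$ around $\mu$, (3) gives $\Pr(L/n\in U)\le e\sqrt n\exp(-n\inf_UI)$. Lower semicontinuity gives the required upper bound as $U$ shrinks. If the intensity marginal of $\mu$ is not $G$, then small balls eventually have probability zero.

For the lower bound, let $\mu$ have intensity marginal $G$ and finite cost, and let $\delta=1/m$. Partition $\Theta_0$ into intervals $B$ of length at most $\delta$, cutting only at $G$-null points. When $G(B)>0$, let $W_B$ be the law of $j$ under $\mu$ given $x\in B$, and choose $x_B\in B$. For $x\in B$,

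$$|\log\pi_x(j)-\log\pi_{x_B}(j)|=O(\delta(1+j)).$$

Together with convexity, this gives $\sum_BG(B)D(W_B\|\pi_{x_B})\le I(\mu)+O(\delta)$.

Declare passive every $m$th symbol in order of intensity, along with the $o(n)$ symbols in $G$-null intervals. Draw the active counts independently from the corresponding laws $W_B$. By the law of large numbers, the following hold with probability tending to one:

- both $r$ and $w$ equal $\delta n+o(n)$;
- $\sum_a\log\big(W_{B(a)}(j_a)/\pi_{x_a}(j_a)\big)\le n(I(\mu)+O(\delta))$;
- $L/n$ is within $O(\delta)$ of $\mu$, whatever the passive counts are.

By Lemma 2, such active counts have true probability at least $\exp(-n(I(\mu)+O(\delta)))$. This proves the lower bound.

Finally, $\mu\mapsto(j\nu(j))_{j\ge1}$ is continuous from $\mathcal M$ to $L^1$ by Scheffé's theorem. The last assertion follows from the contraction principle. □

## Appendix C: Optimal Tests

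The types in (6) vary with $n$ and $k$, and their cost may be far smaller than $n$. The law of large numbers is therefore unavailable. We use the following estimates instead.

**Lemma 3.** *Let $0<\kappa<1$ and $M=\kappa^2n$. There are $C_0$ and $\rho>0$, depending only on $\kappa$ and $d$, such that if $\hat c/k\le\rho$, $E_1\ge C_0$, and $I(\mu)\le E_1$, then*

(a) $\mu(\ell>\kappa E_1)\le2/\kappa$, $\ \int_{\ell\le\kappa E_1}\ell^2d\mu\le2\kappa E_1^2$, *and* $\int_{\ell<0}\ell^2d\mu\le2E_1$;

(b) $\int_{|j|>M}|j|\,d\mu\le2\kappa E_1$;

(c) $\int_{|j|\le M}(j_i-x_i)^2d\mu\le4ME_1$ *for each $i$.*

*Proof:* (a) Let $\chi(\ell)=\ell-1+e^{-\ell}\ge0$. Since $\int e^{-\ell}d\mu\le k$, we have $\int\chi(\ell)\,d\mu\le E_1$. Moreover, $\chi(\ell)\ge\ell^2/(2+\max(\ell,0))$. All three bounds follow once $\kappa E_1\ge2$.

(b) Apply (2) to $\psi=\kappa^{-1}|j|\,1(|j|>M)$. For small $\rho$ we have $|x|e^{1/\kappa}\le M/e^2$ on $\Theta$. Using $t!\ge(t/e)^t$,

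$$\mathbb E_xe^\psi-1\le\sum_{t>M}\frac{(|x|e^{1/\kappa})^t}{t!}\le\frac{|x|e^{2+1/\kappa}}{M}\sum_{t\ge1}e^{-t}.$$

Since $\int|x|\,dG=dn$, the integral of the right-hand side is a constant. Take $C_0$ larger than this constant.

(c) Write $z=j_i-x_i$, and take $\rho$ so small that $x_i\le M/4$. Let $\psi=\frac{z^2}{2M}1(|z|\le M)$. The region $z^2<M$ contributes at most $\mathbb E_xz^2/M=x_i/M$ to $\mathbb E_xe^\psi-1$.

For $0\le\theta\le1$ we have $\mathbb E_x\cosh(\theta z)\le e^{x_i\theta^2}$. For an integer $1\le v\le M$, choose $\theta=\sqrt{v/M}$. Markov's inequality gives

$$\pi_x(z^2\ge vM)\le\frac{e^{x_iv/M}-1}{\cosh v-1}\le\frac{x_i}M\cdot\frac{ve^{v/4}}{\cosh v-1}.$$

On the shell $v\le z^2/M<v+1$ we have $e^\psi\le e^{(v+1)/2}$. Summing over the shells shows that $\mathbb E_xe^\psi-1=O(x_i/M)$, which integrates to $O(\kappa^{-2})$. Thus (2) gives $\int\psi\,d\mu\le2E_1$ for large $C_0$. Finally, $|j|\le M$ implies $|z|\le M$. □

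*Proof of Theorem 2(b):* Assume that $E<\infty$. We choose $\kappa$ small in terms of $\eta$ and $d$, then $C_0$ large, and then $\rho$ small. Constants in $O(\cdot)$ depend only on $d$, while those in $O_\kappa(\cdot)$ may also depend on $\kappa$ and $\eta$.

Put $\bar p=\hat c/k$, so that $1/k\le\bar p\le\rho$. Put $E_1=E+C_0$, and choose a feasible pair $\mu_0,\mu_1$ in (6) with costs at most $E_1$. Use the construction of Proposition 2 with $k'=\lfloor(1-\eta)k\rfloor$. All integrals below are with respect to $k$ times the law of one triple $(x^0,x^1,j)$.

*Removing exceptional triples.* Let

$$B_1=\{|j|>M\},\qquad B_2=\{\max(\ell_0,\ell_1)>\kappa E_1\}\setminus B_1,\qquad B=B_1\cup B_2.$$

The first two sets have mass at most $d/\kappa^2$ and $4/\kappa$, respectively. The mass $m$ of $B$ is therefore $O_\kappa(1)$. For small $\rho$, no active triple lies in $B$ with probability at least $(1-m/k)^k\ge e^{-2m}$.

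Condition on this event. The triples remain i.i.d. For any $\psi$, the sum $\sum_a\psi$ now has mean $\theta\int_{B^c}\psi$ and variance at most $\int_{B^c}\psi^2$, where

$$\theta=\frac{k'}{k-m}=1-\eta+O_\kappa(\bar p)\le1.$$

*Means and variances.* We consider four kinds of sums.

1. For $\psi=\ell_h$, Lemma 3(a) and the Cauchy-Schwarz inequality bound the mean by $E_1+\sqrt{2mE_1}$. This is at most $(1+\kappa)E_1$ for large $C_0$. The variance is at most $2\kappa E_1^2$.

2. For $\psi=j_i-x_i^h$, we have $\int\psi=0$, so the mean is at most $\int_B|\psi|$ in absolute value. On $B_1$ we have $|\psi|\le|j|$. Lemma 3(b) and (c) give
$$\int_{B_1}|\psi|\le\min(dn,2\kappa E_1)\le\sqrt{2d\kappa nE_1},\qquad\int_{B_2}|\psi|\le\sqrt{\tfrac4\kappa\cdot4\kappa^2nE_1}.$$
The variance is at most $4\kappa^2nE_1$.

3. For $\psi=j_i$, the mean is at most $\theta n$ and the variance is at most $Mn=\kappa^2n^2$.

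4. For $\psi=x_i^h$ or $\psi=g_h(x^h)$, we have $0\le\psi\le d\bar pn$ and $\int\psi\le2dn$. The mean is $(1-\eta)\int\psi+O_\kappa(\bar pn)$, and the variance is $O(\bar pn^2)$.

There are $5d+4$ sums in all. By Chebyshev's inequality, with conditional probability at least $1/2$,

$$\sum_a\ell_h\le(1+O(\sqrt\kappa))E_1,\qquad|r_i-w_i^h|=O(\sqrt{\kappa nE_1}),\qquad r_i\ge(1-\theta-O(\kappa))n,$$

$$w_i^h=\eta n+O_\kappa(n\sqrt{\bar p}),\qquad\sum_ag_h(x_a^h)=(1-\eta)\int g_h\,d\mu_h+O_\kappa(n\sqrt{\bar p}).$$

Let $\mathcal G$ be the event that these bounds hold. Then $\Pr(\mathcal G)\ge e^{-2m}/2$.

*Checking the sources.* On $\mathcal G$ we have $r\ge0$ and $w_i^h\ge\eta n/2$, provided that $\kappa$ and $\rho$ are small. Each coordinate of a passive symbol's intensity is $\frac nk(1+O_\kappa(\sqrt{\bar p}))$, so this intensity lies in $\Theta$. It is an affine combination of $\frac nk\mathbf 1$ and the active intensities, so it also lies in $V_h$.

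By the bound on $g$ in Definition 3, the passive symbols add $O_\kappa(n\sqrt{\bar p})$ to $\sum g_h$. Hence $\mathbf p^h$ conforms to $H_h'$.

The left-hand side of (5) is at most $(1+O(\sqrt\kappa)+O(\kappa/\eta))E_1$, which is at most $(1+\eta)E_1$ for small $\kappa$. Proposition 2 now gives

$$P_e(H_0',H_1')\ge\tfrac14e^{-2m}e^{-(1+\eta)(E+C_0)}.\qquad\square$$

## Appendix D: Optimal Estimators

*Proof of Theorem 3:* We first construct the estimator. Consider the fractional types with counts in $\{0,\dots,n\}^d$ and cost at most $nR_f(\epsilon)-1$. The corresponding points $(\nu,\frac1n\int f\,d\mu)$ form a compact convex set $\mathcal K$. By the definition of $R_f$, this set is disjoint from $\mathcal K+(0,2\epsilon)$.

If $\mathcal K$ is nonempty, strict separation gives a linear functional $\Phi(\nu,t)=ct-\sum_jh(j)\nu(j)$ with

$$\max_{\mathcal K}\Phi<\min_{\mathcal K}\Phi+2\epsilon c.$$

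Necessarily $c>0$, so we may take $c=1$. Since $\nu$ has fixed mass, adding a constant to $h$ makes $|\Phi|<\epsilon$ on $\mathcal K$. If $\mathcal K$ is empty, take $c=1$ and $h=0$.

Let $T=\sum_jh(j)\varphi(j)$. Given either of the events $\{F-T>\epsilon\}$ and $\{T-F>\epsilon\}$, the mean of $L$ corresponds to a point outside $\mathcal K$. By (3), each event has probability at most $(e\sqrt n)^de^{1-nR_f(\epsilon)}$.

For the converse, take $\epsilon'>\epsilon$ with $R_f(\epsilon')<\infty$, and take a small $\sigma>0$. Choose a pair that is feasible for $\epsilon'$, with $\mu_h/n$ independent of $n$ and with costs at most $n(R_f(\epsilon')+\sigma)$. Apply Proposition 2 with $k'=\lfloor(1-\sigma)k\rfloor$. The functions $\ell_h$, $x$, $j$, and $f$ are integrable. By the law of large numbers, the following hold with probability tending to one:

- every $r_i$ and $w_i^h$ equals $\sigma n+o(n)$, so both sources satisfy (1);
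- inequality (5) holds with $K=n(R_f(\epsilon')+2\sigma)$;
- under $\mathbf p^h$, $F$ is within $O(\sigma)$ of $\frac1n\int f\,d\mu_h$, whatever the passive counts are.

For small $\sigma$, no estimate is within $\epsilon$ of both values of $F$. Let $n\to\infty$, then $\sigma\to0$, and then $\epsilon'\downarrow\epsilon$. The convex function $R_f$ is continuous at $\epsilon$, which gives the converse.

Suppose finally that $R_f(\epsilon)=0$. By (9), a minimizing sequence of normalized pairs has a weakly convergent subsequence along which the integrals of $f$ converge. The limits have cost zero, so they have the form $G_h(dx)\pi_x(j)$. Their common count marginal determines all moments of the compactly supported measures $e^{-|x|}G_h(dx)$. Thus $G_0=G_1$, which contradicts the gap of $2\epsilon$. □

## Appendix E: Universal Classification

Let $\mu$ conform to $H_0$. Write its intensities as $(x,y,x)$, and put $s=2x+y$. Define

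$$A_{xx}=\int x^2e^{-s}dG,\quad A_{xy}=\int xye^{-s}dG,\quad A_{yy}=\int y^2e^{-s}dG,\quad\Delta=\int(x-y)^2e^{-s}dG.$$

Let $\bar\nu=\int\pi_{(x,y,x)}\,dG$. The counts that vote for $p$ have $\bar\nu(1,0,1)=A_{xx}$ and $\bar\nu(0,2,0)=A_{yy}/2$. Those that vote for $q$ have $\bar\nu(0,1,1)=A_{xy}$ and $\bar\nu(2,0,0)=A_{xx}/2$.

For $s\le T$ we have $e^s\le1+se^T$. The Cauchy-Schwarz inequality therefore gives

$$\Big(\int_{s\le T}|x-y|\,dG\Big)^2\le\Delta\,(k+3ne^T). \tag{10}$$

**Lemma 4.** (a) *If $\nu$ gives at least as many votes to $q$ as to $p$, and in particular if $\nu$ is symmetric, then*

$$\sqrt{I(\mu)}\ge\frac{\Delta}{2\sqrt{2(1-\epsilon)n/e}+2\sqrt{6\Delta}}.$$

(b) *If $\nu$ is symmetric, then*
$$I(\mu)\ge(\sqrt{A_{xx}}-\sqrt{A_{xy}})^2+\tfrac12(\sqrt{A_{xx}}-\sqrt{A_{yy}})^2.$$

(c) *If $\nu$ is symmetric and $I(\mu)\le t^2n$ with $0<t\le1$, then $\int_{s\ge2}|x-y|\,dG\le Cn\sqrt t$ for an absolute constant $C$.*

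*Proof:* (a) The $\bar\nu$-masses of the votes for $p$ and $q$ are $F_+=A_{xx}+A_{yy}/2$ and $F_-=A_{xy}+A_{xx}/2$. Their difference is $\Delta/2$. For $t\ge0$, apply (2) with $\psi=-t$ on votes for $p$, $\psi=t$ on votes for $q$, and $\psi=0$ elsewhere. This gives $I(\mu)\ge F_+(1-e^{-t})-F_-(e^t-1)$. Optimizing over $t$,

$$I(\mu)\ge(\sqrt{F_+}-\sqrt{F_-})^2\ge\frac{\Delta^2}{4(3A_{xx}+2A_{xy}+A_{yy})}.$$

Let $u=\min(x,y)$. Then $\int u\,dG\le(1-\epsilon)n$ and $6u^2e^{-3u}\le2u/e$. Since $3x^2+2xy+y^2\le6(u+|x-y|)^2$ and $s\ge3u$, Minkowski's inequality gives

$$\sqrt{3A_{xx}+2A_{xy}+A_{yy}}\le\sqrt{2(1-\epsilon)n/e}+\sqrt{6\Delta}.$$

(b) Argue in the same way, with one real parameter for the pair $(1,0,1),(0,1,1)$ and another for the pair $(2,0,0),(0,2,0)$.

(c) We use a normalized statistic similar to that of [12]. For $|j|\ge2$, let each pair of occurrences of the symbol vote $+1$ for $p$, $-1$ for $q$, or $0$, as in Definition 4. Let $h(j)$ be $|j|$ times the average vote. Put $h(j)=0$ for $|j|\le1$. Then $|h(j)|\le|j|$ and $h(j^\top)=-h(j)$, so $\int h\,d\mu=0$.

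Under $\pi_{(x,y,x)}$, given $|j|=S$, the occurrences fall independently into the three strings. The conditional mean of $h$ is $\theta S\,1(S\ge2)$, where $\theta=(x-y)^2/s^2\le1$. Moving one occurrence changes $h$ by at most $4$. The exponential-moment form of the bounded-differences inequality [24] gives

$$\mathbb E[e^{-th}\mid S]\le\exp\big(-t\theta S\,1(S\ge2)+2t^2S\big).$$

Now average over $S$, which is Poisson with mean $s$. Bound $S\,1(S\ge2)$ below by $S-1$ if $s\ge2$, and by zero otherwise. This yields

$$\log\mathbb Ee^{-th}\le-\tfrac12t\theta s\,1(s\ge2)+O(t^2s).$$

By (2), $\int_{s\ge2}\frac{(x-y)^2}s\,dG=O(tn)$. The Cauchy-Schwarz inequality and $\int s\,dG=3n$ finish the proof. □

*Proof of Theorem 4:* Homogeneity shows that $R$ does not depend on $n$, and mixing types shows that it is convex. To see that it is finite, take an admissible pair with separation greater than $\epsilon$ and shrink it slightly toward $(1,1)$. Use the resulting intensities, which are bounded away from zero, with counts drawn independently from $\pi_{\mathbf 1/\beta}$. Thus $R$ is continuous on $(0,\epsilon_{\max})$, and (7) gives the limit.

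For positivity, let $\nu$ be symmetric. If $I(\mu)/n$ is below a constant depending on $\epsilon$, then Lemma 4(c) gives $\int_{s\le2}|x-y|\,dG\ge\epsilon n$. Inequality (10) and Lemma 4(a) then bound $I(\mu)/n$ below by a positive constant. Neither constant depends on $\hat c$.

Let $R_\infty$ be the decreasing limit of $R$ as $\hat c\to\infty$, with $\check c=0$. It is positive, finite, and convex on $(0,1)$. For unrestricted sources, $E(\epsilon)\ge nR_\infty(\epsilon)$, so the last assertion of Theorem 2 attains the exponent $R_\infty(\epsilon)$. The converse for each finite $\hat c$ shows that no larger exponent is possible. □

*Proof of Theorem 5:* The minimum defining $\Gamma$ is attained by compactness. It is positive because a zero objective forces $\mathbb E(\xi-\zeta)^2=0$. The objective is convex in the law of $(\xi,\zeta)$, so $\Gamma$ is convex and hence continuous on $(0,\epsilon_{\max})$. By (7), it suffices to show that $E(\epsilon)\sim\Gamma(\epsilon)n^2/k$.

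Put $\alpha=n/k$. Every conforming $G$ is $k$ times the law of $\alpha(\xi,\zeta,\xi)$ for a feasible pair. Since $e^{-s}=1+O(\alpha)$ uniformly, Lemma 4(b) gives the lower bound.

For the upper bound, use a minimizing pair. Put $\nu(j)=\sqrt{\bar\nu(j)\bar\nu(j^\top)}$ for $|j|=2$, and $\nu(j)=0$ for $|j|\ge3$. Choose the three values with $|j|=1$ so that $\sum_jj\nu(j)=n\mathbf 1$. These values equal $n(1+O(\alpha))$, and $\nu$ is symmetric.

For $j\ne0$ and each intensity vector, define $\mu(j\mid\cdot)$ by multiplying the Poisson probability of $j$ by $\nu(j)/\bar\nu(j)$, with $0/0=0$. Give the remaining probability to $j=0$. It differs from the Poisson value by $O(\alpha^2)$. Then

$$I(\mu)=\sum_{j\ne0}\Big[\nu(j)\log\frac{\nu(j)}{\bar\nu(j)}-\nu(j)+\bar\nu(j)\Big]+O(k\alpha^4).$$

The terms with $|j|=2$ sum to the right-hand side of Lemma 4(b). The other terms sum to $O(k\alpha^3)=o(n^2/k)$. □

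*Proof of Theorem 6:* We begin with achievability. In case (a), fix a source conforming to $H_0$, and let $\mu$ be the mean of $L$ given that $q$ receives at least as many votes as $p$. Inequality (10) with $T=3b$ gives

$$\Delta\ge(4-o(1))\,\epsilon^2n^2/k. \tag{11}$$

The right-hand side is $o(n)$, and the bound in Lemma 4(a) increases with $\Delta$. Hence $I(\mu)\ge(1-o(1))E^*$, uniformly over sources. By (4), the vote attains the exponent $E^*$. The case of $H_1$ is symmetric.

In case (b), let $\mu$ be feasible in Lemma 1 with $I(\mu)\le E^*$. Lemma 4(c) with $t=\sqrt{E^*/n}=o(\epsilon^2)$ gives $\int_{s\ge2}|x-y|\,dG=o(\epsilon n)$. Then (10) with $T=2$ again gives (11). Thus $E(\epsilon)\ge(1-o(1))E^*$, and the last assertion of Theorem 2 applies.

For both converses it suffices to consider $b=1/3$. Since $E^*\to\infty$, we have $n^{-1/2}=o(\epsilon)$, so (7) applies. It remains to construct a feasible type of cost $(1+o(1))E^*$.

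Put

$$\omega=\frac{2\epsilon^2n^2}k,\qquad u=\Big(\frac nk\Big)^{1/4},\qquad v=\frac\omega{3nu},\qquad m=3n(1-\epsilon-u),\qquad k_1=\frac{k-n-m}2.$$

Note that $u\to0$, $v=o(u)$, $v=o(\epsilon)$, and $k_1\sim k/2$. Let $G$ have four atoms:

| Mass | $x$ | $y$ |
|---|---|---|
| $m$ | $1/3$ | $1/3$ |
| $n$ | $u$ | $u+v$ |
| $k_1$ | $\epsilon n/k_1$ | $0$ |
| $k_1$ | $0$ | $(\epsilon-v)n/k_1$ |

Its mass is $k$. It satisfies $\int x\,dG=\int y\,dG=n$ and $\int|x-y|\,dG=2\epsilon n$.

Let $\delta(j)=\bar\nu(j)-\bar\nu(j^\top)$. The first atom contributes nothing to $\delta$. Its Poisson law is $\pi_*(j)=e^{-1}3^{-|j|}/j!$, where $j!=j_1!j_2!j_3!$. From the other three atoms,

$$\delta(1,0,1)=\omega-nuv+o(\omega)=\tfrac23\omega+o(\omega),\qquad\delta(0,2,0)=nuv+o(\omega)=\tfrac13\omega+o(\omega).$$

For $|j|\ge3$,

$$|\delta(j)|\le\frac{n|j|v(2u)^{|j|-1}+2k_1(\epsilon n/k_1)^{|j|}}{j!}=o(\omega)\,\pi_*(j),$$

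uniformly in $j$. Finally, $\sum_jj_1\delta(j)=\int(x-y)\,dG=0$, so

$$\delta(1,0,0)=-\delta(1,0,1)+2\delta(0,2,0)+o(\omega)=o(\omega).$$

The remaining values follow from $\delta(j^\top)=-\delta(j)$.

Define $\mu$ by giving the last three atoms their Poisson laws and giving the first atom the count measure $m\pi_*-\delta/2$. This measure has mass $m$. It is nonnegative for large $n$, because $\sup_j|\delta(j)|/(m\pi_*(j))=O(\omega/n)\to0$. The count marginal of $\mu$ is $j\mapsto(\bar\nu(j)+\bar\nu(j^\top))/2$, which is symmetric and has mean vector $n\mathbf 1$. Thus $\mu$ is feasible in Lemma 1.

Since $\pi_*(1,0,1)=1/(9e)$ and $\pi_*(0,2,0)=1/(18e)$, a second-order expansion of the relative entropy gives

$$I(\mu)\sim\frac1{8m}\sum_j\frac{\delta(j)^2}{\pi_*(j)}\sim\frac{2(4e+2e)\,\omega^2}{24n(1-\epsilon)}=\frac{2e\,\epsilon^4n^3}{(1-\epsilon)k^2}=E^*.$$

Apply this construction with $(1+2\eta)\epsilon$ in place of $\epsilon$, substitute in (7), and let $\eta\to0$. □

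## References

[1] A. B. Wagner, P. Viswanath, and S. R. Kulkarni, "Probability estimation in the rare-events regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[2] A. B. Wagner, P. Viswanath, and S. R. Kulkarni, "A better Good-Turing estimator for sequence probabilities," in *Proc. IEEE ISIT*, 2007, arXiv:0704.1455.

[3] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[5] B. G. Kelly, A. B. Wagner, T. Tularak, and P. Viswanath, "Classification of homogeneous data with large alphabets," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] D. Huang and S. Meyn, "Classification with high-dimensional sparse samples," in *Proc. IEEE ISIT*, 2012, arXiv:1202.1574.

[7] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

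[8] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," in *Proc. COLT*, 2023.

[9] D. Huang and S. Meyn, "Generalized error exponents for small sample universal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] S. Gupta and E. Price, "Sharp constants in uniformity testing via the Huber statistic," in *Proc. COLT*, 2022.

[11] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal testing of discrete distributions with high probability," in *Proc. STOC*, 2021.

[12] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. Suresh, "Competitive classification and closeness testing," in *Proc. COLT*, 2012.

[13] G. I. Ivchenko and Y. I. Medvedev, "Decomposable statistics and hypothesis testing. The case of small samples," *Theory Probab. Appl.*, vol. 23, 1978.

[14] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. FOCS*, 2011.

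[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[16] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Stat.*, vol. 9, 2015.

[17] A. G. Sukharev, "On the existence of optimal affine methods for approximating linear functionals," *J. Complexity*, vol. 2, 1986.

[18] P. Dupuis, C. Nuzman, and P. Whiting, "Large deviation asymptotics for occupancy problems," *Ann. Probab.*, vol. 32, 2004.

[19] S. Boucheron, F. Gamboa, and C. Léonard, "Bins and balls: Large deviations of the empirical occupancy process," *Ann. Appl. Probab.*,vol. 12, 2002.

[20] M. Charikar, K. Shiragur, and A. Sidford, "Efficient profile maximum likelihood for universal symmetric property estimation," in *Proc. STOC*, 2019.

[21] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

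[22] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, vol. 10, 1967.

[23] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing closeness of discrete distributions," *J. ACM*, vol. 60, 2013.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.
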